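# Sharp sensitivity theorems for the maximum likelihood estimate of a signal with bounded derivative in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimate of a signal on $[0,1]$ with a known bound on its $n$-th derivative is studied as a function of the output data. For every $n$, the change of the estimate and of its first $n-1$ derivatives is bounded at each point by maximal functions of the change of the data. This gives the exact Hölder exponents of stability between $L_p$ norms of the data (or of their first $n-1$ integrals) and $L_q$ norms of the estimate, apart from one borderline case. It also shows that, for signals in the class, the estimate attains the minimax rates at each point and in the uniform norm. For a fixed noise level and almost every observation, the stability with respect to uniform perturbations is Lipschitz, with a random constant, and the iterative procedure studied by Milstein and Nussbaum converges geometrically on the unsmoothed data.

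*Mathematics Subject Classification.* 62G05, 49K40, 41A15.

*Key words and phrases.* White noise model, maximum likelihood, sensitivity, bang-bang control, spline projections.

## 1. Introduction

Suppose that a signal $x_*$ is observed through the process

$$da(t)=x_*(t)\,dt+\varepsilon\,dw(t),\quad 0\le t\le 1,\qquad a(0)=0, \tag{1.1}$$

where $w$ is a standard Wiener process and $\varepsilon>0$. For $n\ge1$ and $M>0$ put

$$\mathbf K_n=\{x:\ x^{(n-1)}\text{ is absolutely continuous and }|x^{(n)}|\le M\}. \tag{1.2}$$

The maximum likelihood estimate in this class is the solution $x$ of the problem

$$\frac12\int_0^1x^2\,dt-\int_0^1x\,da\longrightarrow\min_{x\in\mathbf K_n}. \tag{1.3}$$

The general theory of such estimates is due to Tsirelson [16], and their $L_2$ rates in regression go back to [8]. Milstein and Nussbaum [7] treated (1.3) as a problem of optimal control and compared $x$ with the estimate $\bar x$ obtained from nearby data $\bar a$. Their sensitivity theorems [7, Theorems 2.1 and 2.2] concern $n=1,2$. If the $(n-1)$-fold integral of $a-\bar a$ has $L_1$ norm at most $\delta$ and some end conditions hold, they give $\|x-\bar x\|_2^2\le4M\delta$. For small $\delta$, uniform bounds of order $\delta^{1/3}$ for $x-\bar x$ and, when $n=2$, of order $\delta^{1/6}$ for $x'-\bar x'$ follow.

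Later results in the uniform norm concern $n=1$ or a different estimate. Schmidt-Hieber and Zamolodtchikov [13] obtained the optimal uniform rate for least squares in univariate Lipschitz regression, and Peng [11] treated misspecified and multivariate models. Wang [17] bounded the pointwise variance of the Lipschitz estimate. For a sign constraint on a derivative of any order, Lebair and Shen [6] used Shadrin's theorem [14] to show that a constrained B-spline estimate is Lipschitz in the uniform norm. Their perturbations correspond to bounded $(a-\bar a)'$. Here $a-\bar a$ is in general as rough as a Wiener path.

Section 2 contains the optimality conditions and four lemmas. In Section 3 we prove a pointwise sensitivity theorem for all $n$ and derive the exact order of the modulus of continuity of the map $a\mapsto x$, apart from one borderline case. For example, if $\|a-\bar a\|_\infty\le\delta\le M/2$, then

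$$\|x^{(j)}-\bar x^{(j)}\|_\infty\le C_nM(\delta/M)^{(n-j)/(n+1)},\qquad 0\le j<n, \tag{1.4}$$

and the exponent cannot be increased. Thus the three exponents $1/3,\ 1/3,\ 1/6$ which [7] gives for such perturbations become $1/2,\ 2/3,\ 1/3$. Taking the noise itself as the perturbation, we show in Section 4 that for $x_*\in\mathbf K_n$ the estimate and its first $n-1$ derivatives have the minimax rates, pointwise and uniformly.

The exponent in (1.4) describes the worst data. In Section 5 we prove that for fixed $\varepsilon$ and almost every observation it can be replaced by $1$, with a constant depending on the observation. In Section 6 we deduce that the iterations of [7] almost surely converge geometrically.

Below, $\|\cdot\|_p$ is the norm of $L_p[0,1]$, $\langle f,g\rangle=\int_0^1fg$, and $|B|$ is the Lebesgue measure of a set $B$. Positive constants $C,c$ may change from line to line. They depend only on $n$ and on the integrability exponents in the statement at hand. Output data $a,\bar a$ are continuous and vanish at $0$. The maximal functions are

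$$\mathcal Mf(t)=\sup_{I\ni t}\frac1{|I|}\int_I|f|,\qquad \mathcal M_sf=(\mathcal M|f|^s)^{1/s},$$

where $I$ runs over subintervals of $[0,1]$. We use the Hardy–Littlewood theorem: $\mathcal M$ is of weak type $(1,1)$, also on finite measures, and is bounded in $L_p$ for $p>1$.

## 2. Optimality conditions and auxiliary estimates

Let $\mathcal P$ be the space of polynomials of degree less than $n$, and let $\Pi$ be the orthogonal projection onto it. Put

$$\beta_t(\tau)=\frac{(\tau-t)_+^{n-1}}{(n-1)!},\qquad \kappa_t=\beta_t-\Pi\beta_t,\qquad Tv=\int_0^1\kappa_t\,v(t)\,dt .$$

By Taylor's formula, every $\varphi$ with Lipschitz $\varphi^{(n-1)}$ satisfies

$$\varphi=\Pi\varphi+T\varphi^{(n)}. \tag{2.1}$$

It is convenient to admit as data all functionals on such $\varphi$ of the form

$$[f,g](\varphi)=\langle f,\varphi\rangle+\langle g,\varphi^{(n)}\rangle,\qquad f,g\in L_1 .$$

By (2.1), $[f,g]=[\Pi f,\ g+\langle f,\kappa_\cdot\rangle]$. So each such functional $\ell$ has a unique form $[P,A]$ with $P\in\mathcal P$ and $A\in L_1$. The functional $\int\varphi\,da$ is of this kind, with $A(t)=\int\kappa_t\,da$ of class $C^{n-1}$.

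The *estimate* for $\ell=[P,A]$ is the minimizer of $\frac12\|x\|_2^2-\ell(x)$ over $\mathbf K_n$. It equals $x=P+Tv$, where the control $v=x^{(n)}$ solves

$$F(v)=\tfrac12\|Tv\|_2^2-\langle A,v\rangle\longrightarrow\min_{|v|\le M}. \tag{2.2}$$

A solution exists by weak* compactness, and it is unique because $T$ is injective. The negative gradient of $F$ is the *switching function* $\psi(t)=A(t)-\langle x,\kappa_t\rangle$. By convexity, $x\in\mathbf K_n$ is the estimate for $\ell$ if and only if, for some $\psi\in L_1$,

$$\ell=[x,\psi],\qquad \psi\,x^{(n)}=M|\psi|\quad\text{a.e.} \tag{2.3}$$

Objects belonging to a second functional $\bar\ell$ carry a bar, and we write

$$h=x-\bar x,\qquad u=h^{(n)} .$$

Then $|u|\le2M$, and (2.3) gives $(\psi-\bar\psi)u\ge0$.

Suppose that $\ell-\bar\ell=[0,g]$. Then $h\perp\mathcal P$, and the function $\sigma=\psi-\bar\psi-g=-\langle h,\beta_\cdot\rangle$ satisfies

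$$\sigma^{(n)}=(-1)^{n+1}h,\qquad \sigma^{(j)}(0)=\sigma^{(j)}(1)=0\ \ (j<n),\qquad(\sigma+g)u\ge0 . \tag{2.4}$$

Consequently

$$\|h\|_2^2=-\langle\sigma,u\rangle\le2M\|g\|_1,\qquad \|h^{(j)}\|_\infty\le2M\quad(j\le n). \tag{2.5}$$

The first inequality is the basic estimate of [7]. The second follows from Rolle's theorem, since a continuous function orthogonal to $\mathcal P$ has at least $n$ zeros.

We also need a discrete version of (2.2), for continuous $A$. Let $t_i=(i-\frac12)/N$, $1\le i\le N$, and let $V_N$ be the span of the linearly independent functions $\kappa_{t_i}$. Define $\xi\in V_N$ by $\langle\xi,\kappa_{t_i}\rangle=A(t_i)$ for all $i$. Let $y_N$ be the nearest point to $\xi$ in the parallelotope

$$Q_N=\Big\{N^{-1}\sum v_i\kappa_{t_i}:\ |v_i|\le M\Big\}.$$

Then

$$x_N:=P+y_N\longrightarrow x\quad\text{in }L_2 . \tag{2.6}$$

Indeed, finding $y_N$ means minimizing $F$ over the measures $N^{-1}\sum v_i\delta_{t_i}$ with $|v_i|\le M$. The weak limits of such measures are exactly the measures $v\,dt$ with $|v|\le M$. Both $T$ and $F$ are continuous under weak convergence, because $A$ and $t\mapsto\kappa_t\in L_2$ are continuous. So (2.6) follows from uniqueness in (2.2).

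**Lemma 2.1.** *Let $\varphi^{(n-1)}$ be absolutely continuous on an interval $J$, and let $|\varphi|\le\eta$ on a subset of $J$ of measure at least $r>0$. Then*

$$\sup_J|\varphi^{(j)}|\le|J|^{n-1-j}\Big(C\eta r^{1-n}+\int_J|\varphi^{(n)}|\Big),\qquad 0\le j<n .$$

*In particular, if $|J|=r$, $|h^{(n)}|\le 2M$, and $|h|\le\eta$ on a subset of $J$ of measure $r/2$, then*

$$r^j\sup_J|h^{(j)}|\le C(\eta+Mr^n). \tag{2.7}$$

**Proof.** The subset contains $n$ points at mutual distances at least $r/(2n)$. Let $L\in\mathcal P$ interpolate $\varphi$ at these points. The divided differences of order $k$ are bounded by $C\eta r^{-k}$, so Newton's formula gives $|L^{(j)}|\le C\eta r^{1-n}|J|^{n-1-j}$ on $J$. Each derivative of $\varphi-L$ of order less than $n$ has a zero in $J$, and repeated integration bounds $(\varphi-L)^{(j)}$ by the second term. ∎

The next lemma uses a theorem of Passenbrunner and Shadrin [10, Proposition 2.3], which rests on [14]: *if $R$ is the orthogonal projection onto the splines of degree $n-1$ with an arbitrary finite set of knots, then $|Rf|\le C\,\mathcal Mf$ for all $f\in L_1$, with $C$ depending only on $n$.* The reduction to spline projections follows the idea of [6].

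**Lemma 2.2.** *If $\ell-\bar\ell=[f,0]$, then $|h|\le C\,\mathcal Mf$ almost everywhere.*

**Proof.** By (2.5) and approximation in $L_1$ we may assume that $\bar A$, and hence $A$, is continuous. We have $P-\bar P=\Pi f$, and $\xi-\bar\xi$ is the orthogonal projection of $f$ onto $V_N$.

The nearest point map onto $Q_N$ is continuous and piecewise affine. On each piece its linear part is the orthogonal projection onto the span of some of the $\kappa_{t_i}$. Together with $\mathcal P$, these functions span the splines with the corresponding knots. Following the segment from $\bar\xi$ to $\xi$, we see that $x_N-\bar x_N$ is a convex combination of orthogonal spline projections of $f$. Thus $|x_N-\bar x_N|\le C\mathcal Mf$, and (2.6) completes the proof. ∎

The constant does not depend on $M$. By rescaling, the lemma therefore holds for the problem posed on any interval.

The last two lemmas localize the effect of a rough perturbation. The first uses Widman's hole-filling device [18] on a partition adapted to the two estimates.

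**Lemma 2.3.** *Let $\ell-\bar\ell=[0,g]$, where $|g|\le Mr^{2n}$ for some $r>0$. Then for every interval $J\subset[0,1]$*

$$\int_Jh^2\le CM^2r^{2n}\big(r+|J\cap\{g\ne0\}|\big).$$

**Proof.** Put $H=M^2r^{2n+1}$ and $B=\{\sigma u<0\}$. By (2.4), almost everywhere on $B$ we have $g\neq0$ and $|\sigma|\le|g|\le Mr^{2n}$. Hence

$$-\sigma u\le2M^2r^{2n}\mathbf 1_B. \tag{2.8}$$

If $|B|<r$, then $\|h\|_2^2=-\langle\sigma,u\rangle\le2H$, which suffices. Otherwise divide $[0,1]$ into consecutive intervals $J_l$ with $r\le|B\cap J_l|\le2r$, and put $E_l=\int_{J_l}h^2$. An interval $J$ overlaps at most $2+|J\cap B|/r$ of the $J_l$. So it is enough to prove that $E_i\le CH$ for each $i$.

Since $|J_l|\ge r$ and $|\sigma^{(n)}|=|h|$, Lemma 2.1 gives

$$\sup_{J_l}|\sigma^{(n-j)}|\le C|J_l|^{j-1/2}\big(H^{1/2}+E_l^{1/2}\big),\qquad1\le j\le n. \tag{2.9}$$

For smooth $\chi$, integration by parts and (2.4) give

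$$\int_0^1\chi h^2=-\int_0^1\chi\sigma u+(-1)^n\sum_{j=1}^n\binom nj\int_0^1\chi^{(j)}\sigma^{(n-j)}h. \tag{2.10}$$

Fix $i$ and let $U_k=\sum_{|l-i|\le k}E_l$. Choose $0\le\chi\le1$ equal to $1$ on the $J_l$ with $|l-i|\le k$ and to $0$ on those with $|l-i|\ge k+2$. On the remaining intervals, at most two in number, we require $|\chi^{(j)}|\le C|J_l|^{-j}$. By (2.9) and the Cauchy–Schwarz inequality, on each of them

$$\int_{J_l}|\chi^{(j)}\sigma^{(n-j)}h|\le C\big(H^{1/2}+E_l^{1/2}\big)E_l^{1/2}\le C(H+E_l).$$

The lengths $|J_l|$, over which we have no control, have cancelled. Now (2.8) and (2.10) yield

$$U_k\le C(k+1)H+C(U_{k+1}-U_k).$$

Thus $U_k\le\theta U_{k+1}+(k+1)H$ with $\theta=C/(1+C)<1$. The sequence $U_k$ is bounded, so $E_i=U_0\le H\sum_{k\ge0}(k+1)\theta^k$. ∎

**Lemma 2.4.** *Let $\ell-\bar\ell=[0,g]$, $t\in[0,1]$ and $0<R\le1$. If $g=0$ on $J=[t-R,t+R]\cap[0,1]$, then*

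$$|h(t)|\le\frac CR\int_J|h| .$$

**Proof.** On $J$ we have $\sigma=\psi-\bar\psi$ and $\sigma u\ge0$. Take a smooth $\chi\ge0$ supported in $(t-R,t+R)$, equal to $1$ on $[t-R/2,t+R/2]$, with $|\chi^{(j)}|\le CR^{-j}$ for $j\le n$.

Suppose first that $\sigma$ has at least $n$ zeros in $J$, or that $J$ contains $0$ or $1$. Then each derivative of $\sigma$ of order less than $n$ vanishes somewhere in $J$, and so

$$\sup_J|\sigma^{(n-j)}|\le(2R)^{j-1}\int_J|h|,\qquad 1\le j\le n. \tag{2.11}$$

The sign condition in (2.3) survives multiplication of $\psi$ by $\chi$. Hence the restrictions of $x$ and $\bar x$ are the estimates, in the problem posed on $J$, for the data $[x,\chi\psi]$ and $[\bar x,\chi\bar\psi]$. The function $\chi\sigma$ and its first $n-1$ derivatives vanish at both ends of $J$. So the difference of these data is

$$[h,\chi\sigma]=[f,0],\qquad f=h+(-1)^n(\chi\sigma)^{(n)} .$$

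By (2.4), $f=0$ within distance $R/2$ of $t$. By (2.11), $\int_J|f|\le C\int_J|h|$. Lemma 2.2 now gives the asserted bound almost everywhere within distance $R/4$ of $t$, and therefore at $t$ by continuity.

In the remaining case $J=[t-R,t+R]$, and $\sigma$ has fewer than $n$ zeros in $J$. Rescale so that $t=0$ and $J=[-1,1]$. Let $z_1,\dots,z_k$, $k\le n-1$, be the points where $\sigma$ changes sign, and put $D(\tau)=\prod(\tau-z_i)$. Then $Du$ has constant sign on $J$, whence

$$\int_J\chi|Du|=\Big|\int_J(\chi D)^{(n)}h\Big|\le C\int_J|h| .$$

Let $L$ be the polynomial of degree less than $k$ interpolating $\beta_0$ at the $z_i$, with $L=0$ if $k=0$. The derivatives of $\beta_0$ up to order $k$ are bounded on $J$. Hence $L$ has bounded coefficients and $|\beta_0-L|\le C|D|$. The $n$-th derivative of $\chi(\beta_0-L)$ is the unit mass at $0$ plus a function bounded by $C$. Therefore

$$|h(0)|\le\Big|\int_J\chi(\beta_0-L)u\Big|+C\int_J|h|\le C\int_J|h| .\qquad∎$$

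## 3. Pointwise sensitivity and exact exponents

**Theorem 3.1.** *Let $x$ and $\bar x$ be the estimates in $\mathbf K_n$ for data with $\ell-\bar\ell=[f,g]$, where $f,g\in L_1$. Let $s>1$. Then for all $t\in[0,1]$, $0<r\le1$ and $0\le j<n$*

$$r^j\,|x^{(j)}(t)-\bar x^{(j)}(t)|\le C\big(Mr^n+\mathcal Mf(t)+r^{-n}\mathcal M_sg(t)\big), \tag{3.1}$$

*where $C$ depends only on $n$ and $s$. If $f=0$, then also*

$$\|x-\bar x\|_{2p}^2\le CM\|g\|_p,\qquad1\le p\le\infty, \tag{3.2}$$

*where $C$ depends only on $n$.*

**Proof.** Passing through the intermediate data $\bar\ell+[f,0]$, we may treat the cases $g=0$ and $f=0$ separately.

Let $g=0$. Take an interval $J\subset[0,1]$ of length $r$ containing $t$, and let $J^*$ be its concentric triple. The maximal function of $f\mathbf 1_{[0,1]\setminus J^*}$ is at most $2\mathcal Mf(t)$ on $J$. Also $\|f\mathbf 1_{J^*}\|_1\le3r\mathcal Mf(t)$. By the weak type inequality, $\mathcal Mf\le C\mathcal Mf(t)$ on at least half of $J$. Lemma 2.2 and (2.7) give (3.1).

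Let $f=0$. We claim that for every $\rho>0$

$$\mathcal M_sg(t)\le M\rho^{2n}\quad\Longrightarrow\quad|h^{(j)}(t)|\le CM\rho^{n-j}. \tag{3.3}$$

For $\rho>1$ this follows from (2.5). Let $\rho\le1$, put $\delta=M\rho^{2n}$, and take an interval $J\subset[0,1]$ of length $\rho$ containing $t$. Write $g$ as a finite sum

$$g=g_0+\sum_{k\ge1}(g_{k,1}+g_{k,2}).$$

Here $g_0$ is the restriction of $g$ to $|\tau-t|\le2\rho$. The functions $g_{k,1}$ and $g_{k,2}$ are its restrictions to the parts of $2^k\rho<|\tau-t|\le2^{k+1}\rho$ where $|g|\le2^{k/2}\delta$ and $|g|>2^{k/2}\delta$, respectively. Add these terms to the data one at a time. This gives $h=h_0+\sum(h_{k,1}+h_{k,2})$, and each summand is the difference of two estimates whose data differ by the corresponding term.

By the hypothesis in (3.3) and by (2.5),

$$\|h_0\|_2^2\le8M\delta\rho,\qquad\|h_{k,2}\|_2^2\le2M(2^{k/2}\delta)^{1-s}\,2^{k+2}\rho\,\delta^s .$$

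Let $t'\in J$, $R=2^{k-1}\rho$ and $J'=[t'-R,t'+R]\cap[0,1]$. Both $g_{k,1}$ and $g_{k,2}$ vanish on $J'$. Lemma 2.3, with $2^{k/(4n)}\rho$ in place of $r$, gives

$$\int_{J'}h_{k,1}^2\le C\,2^{3k/4}M\delta\rho .$$

By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$h_{k,1}(t')^2\le C\,2^{-k/4}M\delta,\qquad h_{k,2}(t')^2\le C\,2^{-k(s-1)/2}M\delta .$$

The square roots of these bounds are summable in $k$. Hence $\int_Jh^2\le CM\delta\rho$, and so $|h|\le CM\rho^n$ on half of $J$. Now (2.7) proves (3.3).

Given $r$, define $\rho\ge r$ by $M\rho^{2n}=\max\{Mr^{2n},\mathcal M_sg(t)\}$. Then

$$r^j|h^{(j)}(t)|\le CM\rho^n\le C\big(Mr^n+r^{-n}\mathcal M_sg(t)\big),$$

which is (3.1).

For $p=1$, (3.2) is contained in (2.5). For $p=\infty$ it follows from (3.3) with $s=2$. For the other $p$ we use the truncation argument of real interpolation. Split $g$ into its truncation at the levels $\pm\lambda$ and the remainder, and apply the two extreme cases in succession. With a constant $C_0\ge4$ depending only on $n$, this gives

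$$\int_0^1(h^2-C_0M\lambda)_+\le4M\int_0^1(|g|-\lambda)_+,\qquad \lambda>0 .$$

Divide by $C_0M$, multiply by $p(p-1)\lambda^{p-2}$ and integrate over $\lambda$. The result is $\|h^2\|_p\le C_0M\|g\|_p$. ∎

To apply the theorem, we split a given perturbation at a scale $r=1/N$. Divide $[0,1]$ into cells $I$ of length $r$. Let $\lambda_I(\varphi)$ be either $\int_Ib\varphi^{(m)}$, with $b\in L_1$ and $1\le m<n$, or $\int_I\varphi\,de$, with $e$ continuous. On $I$, let $f$ be the polynomial in $\mathcal P$ such that $\int_If\varphi=\lambda_I(\varphi)$ for all $\varphi\in\mathcal P$, and put $g(t)=\lambda_I(\beta_t)-\int_If\beta_t$. Taylor's formula on each cell shows that $\sum_I\lambda_I=[f,g]$. Rescaling $I$ to unit length, we obtain on $I$, in the two cases respectively,

$$|f|+r^{-n}|g|\le Cr^{-m-1}\int_I|b|,\qquad\quad|f|+r^{-n}|g|\le Cr^{-1}\operatorname{osc}_Ie. \tag{3.4}$$

For output data $a,\bar a$ put $e_1=a-\bar a$, $e_{i+1}(t)=\int_0^te_i$, and

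$$d_{m,p}(a,\bar a)=\|e_m\|_p+\sum_{i=1}^m|e_i(1)| .$$

The hypotheses of the sensitivity theorems in [7] say that $d_{n,1}\le\delta$ and that the end terms vanish.

**Theorem 3.2.** *Let $1\le m\le n$, $0\le j<n$ and $1\le p,q\le\infty$. Exclude the case in which simultaneously $p=1$, $m<n$ and $q=(n+m)/(n-j)$. Put*

$$\alpha=\min\Big\{\frac{n-j}{n+m},\ \frac{n-j+1/q}{n+m+1/p}\Big\}.$$

*Then for $0<\delta\le M$*

$$cM(\delta/M)^\alpha\le\sup_{d_{m,p}(a,\bar a)\le\delta}\|x^{(j)}-\bar x^{(j)}\|_q\le CM(\delta/M)^\alpha, \tag{3.5}$$

*where the supremum is over pairs of output data, and $c,C$ depend only on $n,p,q$.*

**Proof.** By homogeneity let $M=1$. Integration by parts gives

$$\int_0^1\varphi\,de_1=\sum_{i=1}^m(-1)^{i-1}e_i(1)\varphi^{(i-1)}(1)+(-1)^m\langle e_m,\varphi^{(m)}\rangle .$$

Express the end values by (2.1) with $m$ in place of $n$. The right side becomes $\langle P_0,\varphi\rangle+\langle b,\varphi^{(m)}\rangle$ with $P_0\in\mathcal P$ and $\|P_0\|_\infty+\|b\|_p\le C\delta$. The first term only adds $P_0$ to the estimate, and $\delta\le\delta^\alpha$, so we discard it. Since $\|\Pi h\|_\infty\le C\delta$ and $|u|\le2$, we also have

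$$\|h^{(j)}\|_\infty\le C,\qquad 0\le j\le n. \tag{3.6}$$

Put $q_0=p(n+m)/n$ and $q_*=p(n+m)/(n-j)$. The second expression in $\alpha$ gives the minimum exactly when $q\ge q_*$.

*The case $p>1$ or $m=n$.* We first show that

$$\|h\|_{q_0}\le C\delta^{n/(n+m)}. \tag{3.7}$$

For $m=n$ this is (3.2). For $m<n$ choose $1<s<p$ and put $G=\mathcal M_s\mathcal Mb$, so that $\|G\|_p\le C\delta$. By (3.1) and (3.4),

$$|h(t)|\le C\big(r^n+r^{-m}G(t)\big)\quad\text{for all } r=1/N .$$

Optimize in $N$ if $G(t)\le1$, and use (3.6) otherwise. We get $|h|\le CG^{n/(n+m)}$, which implies (3.7).

The Gagliardo–Nirenberg inequality [9] states that

$$\|h^{(j)}\|_q\le C\|h\|_{q_0}^{\mu}\|h^{(n)}\|_\infty^{1-\mu}+C\|h\|_{q_0},\qquad\mu=\frac{n-j+1/q}{n+1/q_0},$$

for $q\ge nq_0/(n-j)=q_*$. With (3.7) this is the upper bound for $q\ge q_*$. For smaller $q$ use $\|\cdot\|_q\le\|\cdot\|_{q_*}$.

*The case $p=1$, $m<n$.* For $r=1/N$, (3.4) gives $\|f\|_1+r^{-n}\|g\|_1\le C\delta r^{-m}$. Apply Lemma 2.2 and the weak type inequality to the change caused by $f$. Apply (2.5) and Chebyshev's inequality to the change caused by $g$. This yields

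$$|\{|h|>2r^n\}|\le C\delta r^{-n-m}.$$

By (2.7), $|h^{(j)}|\le Cr^{n-j}$ outside a union of cells of total length at most $C\delta r^{-n-m}$. The union is empty if this quantity is less than $r$. Varying $r$ and using (3.6), we obtain

$$\|h^{(j)}\|_\infty\le C\delta^{(n-j)/(n+m+1)},\qquad|\{|h^{(j)}|>y\}|\le\min\{1,\,C\delta y^{-q_*}\}.$$

Integration of the distribution function gives the upper bound for $q\ne q_*$.

*The lower bound.* Fix a nonzero $\Psi\in C_c^\infty(0,1)$ with $|\Psi^{(i)}|\le1$ for $0\le i\le 2n$. For an integer $\nu\ge1$ and $0<r\le1/\nu$ put

$$x(t)=\sum_{i=0}^{\nu-1}r^n\Psi^{(n)}(t/r-i),\qquad a(t)=\int_0^tx,\qquad\bar a=0 .$$

Since $x\in\mathbf K_n$, the two estimates are $x$ and $0$. Moreover,

$$d_{m,p}(a,\bar a)\le r^{n+m}(\nu r)^{1/p},\qquad\|x^{(j)}\|_q=c\,r^{n-j}(\nu r)^{1/q}.$$

The choice $r=\delta^{1/(n+m)}$, $\nu=\lfloor1/r\rfloor$ gives the first exponent in $\alpha$. The choice $r=\delta^{1/(n+m+1/p)}$, $\nu=1$ gives the second. ∎

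**Remark 3.1.** Under the hypotheses of [7], that is, for $m=n$ and $p=1$, the uniform exponent is $(n-j)/(2n+1)$. Thus the exponent $1/3$ of [7] is exact for $n=1$. For $n=2$ the exponents $1/3$ and $1/6$ become $2/5$ and $1/5$, with constants that no longer depend on the data. This special case needs only (2.5) and interpolation.

Inequality (1.4) is the case $m=1$, $p=q=\infty$. It cannot be reached by interpolating a global $L_2$ bound, because the exact exponent for $\|h\|_2$ is also $n/(n+1)$, and the passage to the uniform norm multiplies it by $2n/(2n+1)$.

**Remark 3.2.** The lower bound holds for every method which recovers each signal of $\mathbf K_n$ from noiseless data. So no such method is more stable in order than maximum likelihood, in any of the norms covered by Theorem 3.2. The upper bound in the excluded case is left open.

## 4. Pointwise and uniform accuracy of the estimate

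**Theorem 4.1.** *Let $x$ be the estimate (1.3) in the model (1.1), where $x_*\in\mathbf K_n$ and $0<\varepsilon\le M$. Put*

$$r_\varepsilon=\Big(\frac{\varepsilon^2}{M^2}\Big)^{1/(2n+1)},\qquad\rho_\varepsilon=\Big(\frac{\varepsilon^2}{M^2}\log\frac{eM}\varepsilon\Big)^{1/(2n+1)} .$$

*Then for $0\le j<n$, $t\in[0,1]$ and $y>0$*

$$\mathbf P\big\{|x^{(j)}(t)-x_*^{(j)}(t)|>yMr_\varepsilon^{n-j}\big\}\le Ce^{-cy^2}, \tag{4.1}$$

$$\mathbf P\big\{\|x^{(j)}-x_*^{(j)}\|_\infty>yM\rho_\varepsilon^{n-j}\big\}\le Ce^{-cy^2}, \tag{4.2}$$

*where $c,C$ depend only on $n$.*

**Proof.** The estimate for $\bar a=a-\varepsilon w$ is $x_*$. For the cells $I_i$ of length $r=1/N$ put $\gamma_i=r^{-1/2}\operatorname{osc}_{I_i}w$. These variables are independent, and $\mathbf E\exp(c_0\gamma_i^2)\le2$ for an absolute $c_0>0$. Let $\gamma$ be the step function equal to $\gamma_i$ on $I_i$. By (3.1) and (3.4),

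$$r^j|x^{(j)}(t)-x_*^{(j)}(t)|\le C\big(Mr^n+\varepsilon r^{-1/2}\mathcal M_2\gamma(t)\big). \tag{4.3}$$

For $t\in I_l$,

$$\big(\mathcal M_2\gamma(t)\big)^2\le3\sup_{k\ge0}\frac1{k+1}\sum_{|i-l|\le k}\gamma_i^2 .$$

The $k$-th expression under the supremum exceeds $y^2$ with probability at most $(4e^{-c_0y^2})^{k+1}$. Summing over $k$ gives $\mathbf P\{\mathcal M_2\gamma(t)>y\}\le Ce^{-cy^2}$. Take $N=\lceil1/r_\varepsilon\rceil$. Then $\varepsilon r^{-1/2}\le CMr^n$, and (4.1) follows.

For (4.2) take $N=\lceil1/\rho_\varepsilon\rceil$ and put $L=\log(eM/\varepsilon)\ge1$. Now $\varepsilon r^{-1/2}\le CMr^nL^{-1/2}$ and $\mathcal M_2\gamma\le\max\gamma_i$. It remains to note that

$$\mathbf P\{\max\gamma_i>yL^{1/2}\}\le2Ne^{-c_0y^2L}\le e^{(C-c_0y^2)L}.\qquad∎$$

**Remark 4.1.** These are the minimax orders for $\mathbf K_n$; see [2], [4], [15]. Integration of (4.1) gives the risk bound $CMr_\varepsilon^{n-j}$ in every $L_q$ with $q<\infty$. The end points $t=0,1$ are included, and the signal may saturate the constraint on any set. For $n=1$, (4.2) is a white noise counterpart of results in [11], [13].

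## 5. Lipschitz sensitivity for almost all observations

Put $\omega(t)=(t(1-t))^{n-1}$. We have

$$\|\kappa_t\|_\infty+\operatorname{Var}\kappa_t\le C\omega(t), \tag{5.1}$$

where $\operatorname{Var}$ is the total variation. For $t\ge1/2$ this follows from the same bound for $\beta_t$. For $t\le1/2$, first subtract the polynomial $(\tau-t)^{n-1}/(n-1)!$ from $\beta_t$, which does not change $\kappa_t$.

For continuous $\psi$ define

$$Z(\psi)=\sup_{\eta>0}\ \eta^{-1}\big|\{t:|\psi(t)|\le\eta\,\omega(t)\}\big| .$$

Without the weight, finiteness of $Z$ is a standard hypothesis in bang-bang control. Its use to derive Lipschitz stability is known; see, for example, [12], and [1] for the genericity of bang-bang controls. The point here is to verify the condition for white noise data. The decomposition into faces used below is the one behind the Steiner formula, whose connection with Gaussian maximum likelihood was developed in [16].

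**Lemma 5.1.** *In the model (1.1), with any $x_*\in L_2$ and $\varepsilon>0$, the switching function of the estimate satisfies $Z(\psi)<\infty$ almost surely.*

**Proof.** By the Cameron–Martin theorem and homogeneity we may assume that $a=w$. For a finite set $S\subset(0,1)$ let $\Pi_S$ be the orthogonal projection onto the span of $\kappa_\tau$, $\tau\in S$, and put

$$A_S(t)=\int_0^1(\kappa_t-\Pi_S\kappa_t)\,dw .$$

This is the Gaussian process $A$ conditioned to vanish on $S$. We first prove that for every Borel set $\mathcal B\subset C[0,1]$

$$\mathbf P\{\psi\in\mathcal B\}\le\sum_{k\ge0}\frac{M^k}{k!}\int_{(0,1)^k}\mathbf P\{A_{\{\tau_1,\dots,\tau_k\}}\in\mathcal B\}\,d\tau. \tag{5.2}$$

In the discrete problem of Section 2, $\xi$ is a standard Gaussian vector in $V_N$, and $A^\perp=A-\langle\xi,\kappa_\cdot\rangle$ is independent of $\xi$. By (2.6), the functions

$$\psi_N=\langle\xi-y_N,\kappa_\cdot\rangle+A^\perp$$

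converge uniformly to $\psi$.

A face of $Q_N$ is specified by the set $S$ of grid points whose coordinates $v_i$ are free, and by the signs of the other coordinates. If $S$ has $k$ points, the face has $k$-dimensional volume at most $(2M/N)^k$, because $\|\kappa_t\|_2\le1$. For fixed $S$, the normal cones of these faces tile the orthogonal complement of $\{\kappa_\tau:\tau\in S\}$ in $V_N$.

Write $\xi=y+z$, with $y=y_N$ in the relative interior of a face and $z$ in its normal cone. The direction space of the face is orthogonal to the cone, so the volume element is $dy\,dz$. Since $0\in Q_N$, we have $\langle y,z\rangle\ge0$, and hence $\|\xi\|_2\ge\|z\|_2$. Bound the Gaussian density of $\xi$ accordingly, integrate over $y$, and sum over the signs and over $S$. For bounded continuous $\Phi\ge0$ on $C[0,1]$ this gives

$$\mathbf E\,\Phi(\psi_N)\le\sum_{S\subset\{t_1,\dots,t_N\}}\Big(\frac{2M}{N\sqrt{2\pi}}\Big)^{\#S}\mathbf E\,\Phi(A_S)\le\sum_S\Big(\frac MN\Big)^{\#S}\mathbf E\,\Phi(A_S).$$

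The process $A_S$ depends continuously on the points of $S$ as long as they are distinct. So the terms with $\#S=k$ form a convergent Riemann sum, bounded by $M^k\sup\Phi/k!$. Letting $N\to\infty$, we obtain (5.2) for the integrals of $\Phi$. Both sides of (5.2) are finite Borel measures on a metric space, so the inequality holds for all Borel sets.

The functional $Z$ is Borel, since rational $\eta$ suffice. By (5.2) it remains to prove that $Z(A_S)<\infty$ almost surely for each fixed $S$.

Divide each component of $(0,1)\setminus S$ at its midpoint, and continue halving towards both ends. This produces intervals $I$ whose length equals their distance from $S\cup\{0,1\}$. Put

$$Z_I=\sup_{\eta>0}\eta^{-1}|\{t\in I:|A_S(t)|\le\eta\}| .$$

If $\varphi\in C_c^\infty(0,1)$ vanishes on $S$ and $b=(-1)^n\varphi^{(n)}$, then $\langle b,\kappa_t\rangle=\varphi(t)$ and $\Pi_Sb=0$. Therefore

$$\mathbf E\Big(A_S(t)\int_0^1b\,dw\Big)=\varphi(t). \tag{5.3}$$

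Choose such a $\varphi$ equal to $1$ on $I$, with $\|b\|_2\le C|I|^{1/2-n}$. The variable $\zeta=\|b\|_2^{-2}\int b\,dw$ has density at most $\|b\|_2$. By (5.3), on $I$ we have $A_S=\zeta+Y$, with a process $Y$ independent of $\zeta$.

Given $Y$, the number $Z_I$ is twice the centred maximal function, at the point $-\zeta$, of the occupation measure of $Y$ on $I$. This measure has mass $|I|$. The weak type inequality on the real line gives

$$\mathbf P\{Z_I>\lambda\}\le C|I|^{3/2-n}/\lambda .$$

In particular each $Z_I$ is almost surely finite. Take $\lambda=|I|^{5/4-n}$. Since $\sum|I|^{1/4}<\infty$, the Borel–Cantelli lemma shows that almost surely

$$\sum_I|I|^{n-1}Z_I<\infty. \tag{5.4}$$

For $n=1$ this finishes the proof, because $Z(A_S)\le\sum Z_I$.

Let $n\ge2$. On the intervals accumulating at $0$ and $1$ we have $\omega\le(2|I|)^{n-1}$, so their total contribution to $Z(A_S)$ is finite by (5.4). The process $A_S$ is continuously differentiable. For $\tau\in S$, differentiate (5.3) with a function $\varphi$ such that $\varphi'(\tau)=1$. This shows that the Gaussian variable $A_S'(\tau)$ is nondegenerate, and so almost surely nonzero. Hence some neighbourhood of $S$ contributes a finite amount. The rest of $(0,1)$ is covered by finitely many intervals $I$. ∎

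**Theorem 5.1.** *Fix $n\ge1$, $M>0$, $\varepsilon>0$ and $x_*\in L_2$. For almost every observation $a$ in the model (1.1) there is a finite $\Lambda(a)$ such that, for all output data $\bar a$,*

$$\max_{0\le j<n}\|x^{(j)}-\bar x^{(j)}\|_\infty+\|x^{(n)}-\bar x^{(n)}\|_1\le\Lambda(a)\,\|a-\bar a\|_\infty. \tag{5.5}$$

*For these $a$ we have $|x^{(n)}|=M$ almost everywhere. If $n\ge2$, then $x^{(n)}$ has only finitely many switching points in each compact subinterval of $(0,1)$.*

**Proof.** By Lemma 5.1 we may assume that $Z=Z(\psi)<\infty$. Put $\delta=\|a-\bar a\|_\infty$. We have $\|P-\bar P\|_\infty\le C\delta$ and, by (5.1), $|A-\bar A|\le C\delta\omega$. Also

$$\psi-\bar\psi=A-\bar A-\langle Tu,\kappa_\cdot\rangle .$$

The inequality $(\psi-\bar\psi)u\ge0$ gives $\|Tu\|_2^2\le C\delta\|u\|_1$. Hence

$$|\psi-\bar\psi|\le C\omega\big(\delta+(\delta\|u\|_1)^{1/2}\big).$$

By (2.3), $u=0$ almost everywhere on the set where $|\psi|>|\psi-\bar\psi|$. Therefore

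$$\|u\|_1\le CMZ\big(\delta+(\delta\|u\|_1)^{1/2}\big),$$

and so $\|u\|_1\le C(1+MZ)^2\delta$. Finally $h=P-\bar P+Tu$, and $\|(Tu)^{(j)}\|_\infty\le\|u\|_1$ for $j<n$, because $Tu$ has at least $n$ zeros. This proves (5.5) with $\Lambda(a)=C(1+MZ)^2$.

Finiteness of $Z$ implies that $\psi\ne0$ almost everywhere, so $x^{(n)}=M\operatorname{sign}\psi$. For $n\ge2$ the function $\psi$ is continuously differentiable, and an interior point with $\psi=\psi'=0$ would make $Z$ infinite. Thus the zeros of $\psi$ in $(0,1)$ are simple, and they cannot accumulate there. ∎

**Remark 5.1.** The exponent $1$ in (5.5) is exact, since adding $\delta t$ to the data adds $\delta$ to the estimate. By Theorem 3.2, no single Lipschitz constant serves for all data. No bound on $\Lambda(a)$ as $\varepsilon\to0$ is claimed.

## 6. Rate of the iterative approximations

Consider the conditional gradient method for (2.2). Start from any control with $|v_0|\le M$. Given $v_i$, put

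$$x_i=P+Tv_i,\qquad\psi_i=A-\langle x_i,\kappa_\cdot\rangle,\qquad \tilde v_i=M\operatorname{sign}\psi_i ,$$

and let $v_{i+1}$ minimize $F$ on the segment from $v_i$ to $\tilde v_i$. For $n=1$ this is the procedure of [7, Section 4], where convergence is proved for smoothed data, without a rate. Geometric convergence under growth conditions of the type $Z<\infty$ is known from Dunn [3] and from Kunisch and Walter [5]. Lemma 5.1 makes their mechanism available for the observation itself.

**Theorem 6.1.** *Under the assumptions of Theorem 5.1, for almost every observation $a$ there is $\theta(a)<1$ such that, for every initial control,*

$$\max_{0\le j<n}\|x_i^{(j)}-x^{(j)}\|_\infty\le CM\,\theta(a)^i,\qquad i\ge0 .$$

**Proof.** Let $Z=Z(\psi)<\infty$, $v=x^{(n)}$ and $\Delta_i=F(v_i)-F(v)$. Optimality of $v$ gives $\|x_i-x\|_2^2\le2\Delta_i$. By (5.1), $|\psi_i-\psi|\le C\omega\|x_i-x\|_2$. Moreover $\tilde v_i=v$ where $|\psi|>|\psi_i-\psi|$. Hence

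$$\|T(\tilde v_i-v)\|_2\le\|\tilde v_i-v\|_1\le CMZ\|x_i-x\|_2 ,$$

and so $\|T(\tilde v_i-v_i)\|_2^2\le D\Delta_i$ with $D=2(1+CMZ)^2$.

By the choice of $\tilde v_i$ and convexity, $\langle\psi_i,\tilde v_i-v_i\rangle\ge\langle\psi_i,v-v_i\rangle\ge\Delta_i$. Thus for $0\le\lambda\le1$

$$\Delta_{i+1}\le(1-\lambda)\Delta_i+\tfrac12\lambda^2\|T(\tilde v_i-v_i)\|_2^2 .$$

The choice $\lambda=1$ gives $\Delta_1\le2M^2$. The choice $\lambda=1/D$ gives $\Delta_{i+1}\le(1-\frac1{2D})\Delta_i$. Hence $\|x_i-x\|_2\le CM(1-\frac1{2D})^{i/2}$ for $i\ge1$, and also for $i=0$, since $\|x_0-x\|_2\le2M$. The Gagliardo–Nirenberg inequality with $q_0=2$, $q=\infty$ and $|v_i-v|\le2M$ completes the proof. ∎
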